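\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\SH}{\mathrm{sh}}
\newcommand{\AX}{\mathrm{ax}}
\newcommand{\mco}{m_{\mathrm{co}}}
\newcommand{\mloc}{m_{\mathrm{loc}}}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sdw}{sdw}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

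\begin{document}

\title[Optimal Approximation of Co-Radiant Sets]
{Optimal Finite Approximation of Co-Radiant Sets:
Greedy Selection and the Number of Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo-Padial proved that a closed co-radiant set with compact direction set has finite relative outer approximations. They left open how to select the pieces and how many are needed. We answer both questions. In every real normed space, a greedy selection of explicit Lipschitz superlinear generators achieves relative accuracy $\eta$ with at most as many pieces as the $r$-packing number of the direction set, for any $r<\eta$. The radial profile is arbitrary, and compactness is weakened to total boundedness, which is also necessary for localized pieces.

Up to a factor two in the scale, arbitrary convex pieces cannot do better in the worst case. In inner product spaces, the worst-case number of convex pieces is exactly the largest size of a spherical code in the direction set with angles exceeding $\arcsin\eta$. A single set with H\"older profile is extremal, up to a constant in the scale, for all $\eta$ simultaneously.

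We also determine the worst-case number of localized pieces for every prescribed directionally fine family, up to absolute constants in $\eta$. In dimension $n$ the optimal order is $\eta^{-(n-1)}$, whereas the order for the axial family is $\eta^{-2(n-1)}$, and no family of canonical superlinear generators improves on the latter.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A co-radiant set contains, with each of its points, the whole half-line leading from that point away from the origin. A closed co-radiant set $D$ that avoids the origin is therefore determined by two objects: its set of directions $\Sigma_D$, and the radial profile $\rho_D$, which records where each half-line begins. Such sets describe approximate efficiency in vector optimization \cite{GJN}. Their separation by superlinear functions and their cogauges were studied by Zaffaroni \cite{Z07,Z08,Z22}.

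Garc\'ia-Casta\~no and Melguizo-Padial introduced directionally fine families of cones in \cite{GMcones} and applied them to co-radiant sets in \cite{GM}. Their main quantitative result \cite[Theorem~7.1]{GM} assumes that $\Sigma_D$ is compact. For $0<\eta<1$, it provides generators $\varphi_i$ of the family and levels $\lambda_i>0$ such that
\begin{equation}\label{eq:intro}
 D\subset\bigcup_{i=1}^m\{\varphi_i>\lambda_i\}
 \subset\bigcup_{i=1}^m\{\varphi_i\geq\lambda_i\}\subset D_\eta ,
\end{equation}
where $D_\eta$ is a relative $\eta$-neighbourhood of $D$. Each piece is localized, in the sense that it stays close to one half-line of $D$. For superlinear generators, the number $m$ is the number of convex problems to be solved when a convex function is minimized over the approximation. The proof extracts a finite subcover and gives no control of this number. A bound on $m$ and a selection procedure are left open in \cite[Section~10]{GM}, where it is suggested that a bound may need information on directional coverings, on the regularity of $\rho_D$, and on the generators.

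We determine the role of each of these three ingredients. Theorem~\ref{thm:greedy} constructs \eqref{eq:intro} by a greedy procedure with explicit superlinear generators, and bounds $m$ by the $r$-packing number of $\Sigma_D$ for any $r<\eta$. It applies whenever $\Sigma_D$ is totally bounded. In dimension $n$ it thus applies to every $D$, and gives $m\leq2n(1+2/\eta)^{n-1}$.

This bound is optimal in a strong sense. Let $\mco(D,\eta)$ be the least number of convex sets, of any shape, whose union lies between $D$ and $D_\eta$. In every normed space, the worst case of $\mco(D,\eta)$ for a given closed direction set $\Sigma$ is at least the $2\eta$-packing number of $\Sigma$. In inner product spaces, Theorem~\ref{thm:exact} gives the identity
\[
 \sup_{\Sigma_D=\Sigma}\mco(D,\eta)=A(\Sigma,\arcsin\eta),
 \qquad 0<\eta<1,
\]
where $A(\Sigma,\theta)$ is the largest number of directions in $\Sigma$ with pairwise angles greater than $\theta$.

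Radial regularity is therefore unnecessary. Below the Lipschitz class it is also of no help: for every $\alpha<1$, one set with $\alpha$-H\"older profile is extremal at all accuracies, up to a constant in the scale. The generators, by contrast, affect the exponent. We solve the counting problem for every directionally fine family and find that the axial generators of \cite{GM} are governed by coverings at scale $\eta^2$ instead of $\eta$.

Sections~\ref{sec:geometry} and~\ref{sec:generators} introduce the counting functions and the generators. Section~\ref{sec:greedy} contains the selection procedure and its optimality. Sections~\ref{sec:regularity} and~\ref{sec:families} deal with radial regularity and with prescribed families. Section~\ref{sec:comparison} discusses related work, and Section~\ref{sec:conclusion} records what remains open.

\section{Radial geometry and packing of directions}\label{sec:geometry}

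In this section, we define relative covers and the packing numbers that will measure their size.

Let $X$ be a nonzero real normed space, with closed unit ball $B_X$ and unit sphere $S_X$. We write $B(x,r)=x+rB_X$, and $\hat x=x/\|x\|$ for $x\neq0$. For $E\subset X$, put $\cone E=\{tx:x\in E,\ t\geq0\}$ and $\sdw E=\{tx:x\in E,\ t\geq1\}$. The set $E$ is \emph{co-radiant} if $\sdw E=E$. If $0\notin E$, its direction set is $\Sigma_E=\{\hat x:x\in E\}$. The excess of $E$ over $F$ is $e(E,F)=\sup_{x\in E}\dist(x,F)$, with $e(\varnothing,F)=0$, and $d_H$ is the Hausdorff distance. All counting functions may take the value $+\infty$.

\emph{The letter $D$ always denotes a nonempty closed co-radiant set with $0\notin D$.} Its radial profile and radial base are
\[
 \rho_D(u)=\min\{t>0:tu\in D\}\quad(u\in\Sigma_D),\qquad
 \Gamma_D=\{\rho_D(u)u:u\in\Sigma_D\}.
\]
Thus $D=\sdw\Gamma_D$ and $\rho_D\geq\dist(0,D)>0$.

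For $a\neq0$, $u\in S_X$ and $0<\eta<1$, set
\begin{align*}
 V(a,\eta)&=\sdw B(a,\eta\|a\|)
 =\{x:\|x-ta\|\leq\eta t\|a\|\text{ for some }t\geq1\},\\
 K(u,\eta)&=\cone B(u,\eta)
 =\{x:\|x-tu\|\leq\eta t\text{ for some }t\geq0\}.
\end{align*}
Both sets are convex, because the defining conditions are convex in $(x,t)$. They are closed, because these conditions bound $t$ in terms of $\|x\|$. Moreover, $V(a,\eta)\subset K(\hat a,\eta)$. The neighbourhood defined in \cite[Definition~7.1]{GM} is
\[
 D_\eta=\bigcup_{a\in\Gamma_D}V(a,\eta).
\]

If $y\neq0$ and $\|x-y\|\leq\eta\|y\|$, then $\|x\|\geq(1-\eta)\|y\|$, and both $\hat x$ and $\hat y$ are within $\eta$ of $x/\|y\|$. Hence
\begin{equation}\label{eq:shadow}
 \begin{gathered}
 x\in V(a,\eta)\ \Longrightarrow\
 \|x\|\geq(1-\eta)\|a\|\ \text{ and }\ \|\hat x-\hat a\|\leq2\eta,\\
 S_X\cap K(u,\eta)\subset B(u,2\eta).
 \end{gathered}
\end{equation}

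\begin{definition}\label{def:cover}
An \emph{$\eta$-cover} of $D$ is a finite list of sets $G_1,\ldots,G_m$, called pieces, with $D\subset\bigcup_iG_i\subset D_\eta$. It is \emph{convex} if every piece is convex. It is \emph{localized} if every $G_i$ is contained in $V(a_i,\eta)$ for some $a_i\in\Gamma_D$. The least sizes of convex and of localized $\eta$-covers are denoted by $\mco(D,\eta)$ and $\mloc(D,\eta)$.
\end{definition}

Enlarging $G_i$ to $V(a_i,\eta)$ shows that $\mco(D,\eta)\leq\mloc(D,\eta)$. Every cover satisfies error estimates of the type obtained in \cite{GM}; we recall the argument given there.

\begin{lemma}\label{lem:errors}
Let $D\subset E\subset D_\eta$ and $c=\eta/(1-\eta)$. For each $x\in E$ there is $d\in D$ with $\|x-d\|\leq c\|x\|$. Moreover,
\[
 d_H(\Sigma_E,\Sigma_D)\leq2\eta,\qquad
 e(E\cap TB_X,D)\leq cT\quad(T>0),
\]
and $d_H(E\cap TB_X,D\cap TB_X)\leq2cT$ whenever $\sup\rho_D\leq T<+\infty$.
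\end{lemma}

\begin{proof}
Choose $a\in\Gamma_D$ and $t\geq1$ such that $d=ta$ satisfies $\|x-d\|\leq\eta\|d\|$. Since $\|x\|\geq(1-\eta)\|d\|$, we get $\|x-d\|\leq c\|x\|$. The displayed estimates follow from this and \eqref{eq:shadow}. Finally, suppose that $\|x\|\leq T<\|d\|$ and $T\geq\sup\rho_D$. Then $T\hat d\in D$ and $\|d-T\hat d\|=\|d\|-T\leq\|d-x\|$, so $\|x-T\hat d\|\leq2cT$.
\end{proof}

In particular, an $(\eta/2)$-cover satisfies all the error bounds of \cite[Theorems~7.1 and~7.2]{GM} at accuracy $\eta$, including the recovery constant $\eta$ of the axial theorem.

\begin{definition}\label{def:entropy}
Let $\varnothing\neq\Sigma\subset S_X$ and $t>0$. The \emph{covering number} $N(\Sigma,t)$ is the least number of balls $B(z,t)$, $z\in S_X$, that cover $\Sigma$. The \emph{packing number} $P(\Sigma,t)$ is the supremum of the sizes of finite subsets of $\Sigma$ with mutual distances greater than $t$. For $u,v\in S_X$, put
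\[
 p(u,v)=\min_{s\geq0}\|u-sv\|,\qquad
 q(u,v)=\min_{0\leq s\leq1}\|u-sv\|.
\]
Let $P_-(\Sigma,t)$ be the supremum of the lengths of sequences $u_1,\ldots,u_m$ in $\Sigma$ with $p(u_i,u_j)>t$ for all $i<j$. Define $P_+(\Sigma,t)$ in the same way with $q$ in place of $p$. In an inner product space, $A(\Sigma,\theta)$ is the supremum of the sizes of finite subsets of $\Sigma$ with mutual angles greater than $\theta$.
\end{definition}

\begin{lemma}\label{lem:entropy}
For $0<t<1$, the following assertions hold.
\begin{enumerate}[\upshape(i)]
\item $N(\Sigma,t)\leq P(\Sigma,t)\leq N(\Sigma,t/2)$.
\item $P(\Sigma,2t)\leq P_-(\Sigma,t)\leq P_+(\Sigma,t)\leq P(\Sigma,t)$.
\item In an inner product space, $P_-(\Sigma,t)=P_+(\Sigma,t)=A(\Sigma,\arcsin t)$.
\item If $\dim X=n$, then $P(S_X,t)\leq2n(1+2/t)^{n-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the balls of radius $t$ around a maximal packing cover $\Sigma$, and a ball of radius $t/2$ contains at most one point of a packing.

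For (ii), one has $\|u-v\|\leq\|u-sv\|+|1-s|\leq2\|u-sv\|$ for $s\geq0$. Hence $\|u-v\|/2\leq p(u,v)\leq q(u,v)\leq\|u-v\|$.

For (iii), let $\gamma$ be the angle between $u$ and $v$. Both minima equal $\sin\gamma$ if $\gamma\leq\pi/2$, and both equal $1$ otherwise.

For (iv), the balls of radius $t/2$ around the points of a packing are disjoint and lie in $\{x:1-t/2\leq\|x\|\leq1+t/2\}$. Comparing volumes bounds their number by $(2/t+1)^n-(2/t-1)^n\leq2n(1+2/t)^{n-1}$.
\end{proof}

If $2\leq\dim X=n<+\infty$, normalization is a bi-Lipschitz map from a Euclidean sphere onto $S_X$. The image $\mu$ of the uniform probability measure therefore satisfies, for some $\kappa=\kappa(X)\geq1$,
\begin{equation}\label{eq:measure}
 \kappa^{-1}t^{n-1}\leq\mu\bigl(S_X\cap B(u,t)\bigr)\leq\kappa t^{n-1},
 \qquad u\in S_X,\ 0<t\leq1.
\end{equation}
In particular, $N(S_X,t)$ and $P(S_X,t)$ are of order $t^{-(n-1)}$ as $t\to0$.

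\section{Fine systems and shadow generators}\label{sec:generators}

In this section, we recall the functional setting and construct generators whose superlevels nearly fill the sets $V(a,\eta)$.

\begin{definition}\label{def:system}
A \emph{generator with axis} $u\in S_X$ is a Lipschitz positively homogeneous function $\varphi:X\to\R$ such that
\[
 \varphi(u)=1,\qquad\varphi\leq\|\cdot\|,\qquad
 \{\varphi\geq0\}\subset K(u,\delta)
\]
for some $0<\delta<1$. A set $\cG$ of generators is a \emph{fine system} if it has a member satisfying these conditions for every prescribed $u\in S_X$ and $0<\delta<1$.
\end{definition}

The selected generators of a directionally fine family \cite[Definition~3.3]{GM} form a fine system. Conversely, the cones $\{\varphi\geq0\}$ of a fine system form a directionally fine family. The only difference is that \cite{GM} fixes one generator for each cone $C$ and axis $u$. For convex $C$, it prescribes the \emph{canonical} generator
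\[
 \varphi(x)=\inf\{g(x):g\in X^*,\ g\geq0\text{ on }C,\ g(u)=1\}.
\]
This function satisfies $C=\{\varphi\geq0\}$ and $\varphi(x+tu)=\varphi(x)+t$ for all $t\in\R$ \cite[Proposition~3.1]{GM}. Consequently,
\begin{equation}\label{eq:translate}
 \{\varphi\geq\lambda\}=\lambda u+C.
\end{equation}
The axial system $\cG_{\AX}$ consists of the functions
\begin{equation}\label{eq:axial}
 \varphi_{u,f,\delta}(x)=f(x)-\delta^{-1}\|x-f(x)u\|,
\end{equation}
where $u\in S_X$, $f\in X^*$, $\|f\|=f(u)=1$ and $0<\delta<1$. These are canonical generators \cite[Proposition~3.2]{GM}, and $\{\varphi_{u,f,\delta}\geq0\}\subset K(u,\delta)$.

\begin{definition}\label{def:approx}
Let $\cG$ be a fine system. A \emph{$\cG$-approximation} of $D$ with accuracy $\eta$ is a localized $\eta$-cover by sets $\{\varphi_i\geq\lambda_i\}$, with $\varphi_i\in\cG$ and $\lambda_i>0$, such that $D\subset\bigcup_i\{\varphi_i>\lambda_i\}$. Its least size is denoted by $m_{\cG}(D,\eta)$.
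\end{definition}

The union $D^\eta$ of these pieces is closed and co-radiant, and $D\subset\intt D^\eta\subset D^\eta\subset D_\eta$. In this notation, \cite[Theorem~7.1]{GM} shows that $m_{\cG}(D,\eta)$ is finite when $\Sigma_D$ is compact.

\begin{definition}\label{def:shadow}
For $u\in S_X$ and $0<r<\delta<1$, the \emph{shadow generator} is
\[
 \psi_{u,r,\delta}(x)=(1-r)\max_{t\geq0}\,
 \min\left\{t,\ \frac{\delta t-\|x-tu\|}{\delta-r}\right\}.
\]
We denote the set of these functions by $\cG_{\SH}$ and write $m_{\SH}$ for $m_{\cG_{\SH}}$.
\end{definition}

\begin{proposition}\label{prop:shadow}
The function $\psi=\psi_{u,r,\delta}$ is a superlinear generator with axis $u$. It satisfies $\{\psi\geq0\}=K(u,\delta)$, $\Lip(\psi)\leq(1-r)/(\delta-r)$, and
\begin{equation}\label{eq:sandwich}
 V(\sigma u,r)\subset\{\psi\geq(1-r)\sigma\}\subset V(\sigma u,\delta),
 \qquad\sigma>0.
\end{equation}
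In particular, $\cG_{\SH}$ is a fine system in every real normed space.
\end{proposition}

\begin{proof}
Let $h(x,t)$ be the minimum in Definition~\ref{def:shadow}. It is continuous and superlinear in $(x,t)$, it is $(\delta-r)^{-1}$-Lipschitz in $x$, and it tends to $-\infty$ as $t\to+\infty$. Thus the maximum is attained, and $\psi$ is superlinear with the stated Lipschitz bound. Weighting the two entries of the minimum by $1-\delta$ and $\delta-r$ gives
\[
 (1-r)h(x,t)\leq t-\|x-tu\|\leq\|x\|,
\]
so $\psi\leq\|\cdot\|$.

If $\|x-tu\|\leq rt$, then $h(x,t)=t$. This proves the first inclusion in \eqref{eq:sandwich}. With $x=u$ and $t=1/(1-r)$, it also gives $\psi(u)\geq1$, and hence $\psi(u)=1$.

Finally, $h(x,t)\geq0$ if and only if $\|x-tu\|\leq\delta t$, which identifies $\{\psi\geq0\}$. If $h(x,t)\geq\sigma$, then in addition $t\geq\sigma$, so $x\in V(\sigma u,\delta)$.
\end{proof}

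\section{Greedy selection and the optimal number of pieces}\label{sec:greedy}

In this section, we construct approximations whose size depends only on the direction set, and we prove that this size is optimal among all convex covers.

The procedure visits the directions in nearly increasing order of their thresholds. A selected piece then serves every nearby direction that has not yet been served, however irregular the profile may be.

\begin{theorem}\label{thm:greedy}
Let $0<r<\eta<1$, and suppose that $P_+(\Sigma_D,r)<+\infty$, as is the case when $\Sigma_D$ is totally bounded. Put $\varepsilon=(\eta-r)/4$, $\delta=r+2\varepsilon$ and $R_1=\Sigma_D$. As long as $R_k\neq\varnothing$, choose
\begin{equation}\label{eq:greedy}
 u_k\in R_k\quad\text{with}\quad
 \rho_D(u_k)\leq(1+\varepsilon)\inf_{R_k}\rho_D,
\end{equation}
and set $R_{k+1}=\{v\in R_k:q(u_k,v)>r\}$. The procedure stops after
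\[
 m\leq P_+(\Sigma_D,r)\leq P(\Sigma_D,r)
\]
selections. For $1\leq k\leq m$, define
\[
 a_k=\rho_D(u_k)u_k,\qquad\varphi_k=\psi_{u_k,r,\delta},\qquad
 \lambda_k=\frac{1-r}{1+2\varepsilon}\,\|a_k\|.
\]
Then the $\varphi_k$ are superlinear, $\Lip(\varphi_k)\leq2/(\eta-r)$, and
\[
 a_k\in\{\varphi_k>\lambda_k\}\subset\{\varphi_k\geq\lambda_k\}
 \subset V(a_k,\eta),\qquad
 D\subset\bigcup_{k=1}^m\{\varphi_k>\lambda_k\}.
\]
In particular, $m_{\SH}(D,\eta)\leq P_+(\Sigma_D,r)$.
\end{theorem}

\begin{proof}
The infimum in \eqref{eq:greedy} is positive and finite, so the choice is possible. For $i<j$, one has $u_j\in R_{i+1}$ and thus $q(u_i,u_j)>r$. This bounds the number of selections, and $R_{m+1}=\varnothing$. Proposition~\ref{prop:shadow} gives superlinearity, the Lipschitz bound, and $\varphi_k(a_k)=\|a_k\|>\lambda_k$.

For localization, put $\sigma_k=\|a_k\|/(1+2\varepsilon)$, so that $\lambda_k=(1-r)\sigma_k$. Since
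\[
 \delta\sigma_k+\|a_k-\sigma_ku_k\|
 =(\delta+2\varepsilon)\sigma_k=\eta\sigma_k\leq\eta\|a_k\|,
\]
the ball $B(\sigma_ku_k,\delta\sigma_k)$ lies in $B(a_k,\eta\|a_k\|)$. The second inclusion in \eqref{eq:sandwich} now yields $\{\varphi_k\geq\lambda_k\}\subset V(a_k,\eta)$.

For the covering property, let $x\in D$ and $v=\hat x$. Take $k$ with $v\in R_k\setminus R_{k+1}$. There is $s\in[0,1]$ with $\|u_k-sv\|\leq r$, and $s>0$ because $r<1$. The first inclusion in \eqref{eq:sandwich}, with $\sigma=1$, gives $\varphi_k(sv)\geq1-r$. Hence $\varphi_k(v)\geq1-r$. Since $v\in R_k$, condition \eqref{eq:greedy} implies
\[
 \varphi_k(x)\geq(1-r)\rho_D(v)
 \geq\frac{1-r}{1+\varepsilon}\,\|a_k\|>\lambda_k.\qedhere
\]
\end{proof}

The next consequence identifies the exact hypothesis for localized approximation. It also shows that, for each individual set, the procedure uses no more pieces than the best localized $(r/4)$-cover.

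\begin{corollary}\label{cor:instance}
For every $D$ and $0<r<\eta<1$,
\[
 N(\Sigma_D,2\eta)\leq\mloc(D,\eta)\leq m_{\SH}(D,\eta)
 \leq P(\Sigma_D,r)\leq\mloc(D,r/4).
\]
Hence $D$ has localized covers of every accuracy if and only if it has $\cG_{\SH}$-approximations of every accuracy, if and only if $\Sigma_D$ is totally bounded. If $\dim X=n$, then every $D$ satisfies
\begin{equation}\label{eq:finite-dim}
 m_{\SH}(D,\eta)\leq2n(1+2/\eta)^{n-1}.
\end{equation}
\end{corollary}

\begin{proof}
The first inequality follows from \eqref{eq:shadow}, the second from the definitions, and the third from Theorem~\ref{thm:greedy}. For the fourth, combine $P(\Sigma_D,r)\leq N(\Sigma_D,r/2)$ with the first inequality at accuracy $r/4$. To obtain \eqref{eq:finite-dim}, apply Lemma~\ref{lem:entropy}(iv) and let $r\uparrow\eta$.
\end{proof}

Pieces that are not localized can be much more economical for particular sets; a convex $D$ needs only one. The following proposition shows that this advantage disappears when the thresholds have widely different sizes.

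\begin{proposition}\label{prop:lower}
Let $\Sigma\subset S_X$ be closed, let $0<\eta<1$, and let $u_1,\ldots,u_m\in\Sigma$ satisfy $p(u_i,u_j)>\eta$ for $i<j$. Then there is $D$ with $\Sigma_D=\Sigma$, bounded radial profile, and $\mco(D,\eta)\geq m$.
\end{proposition}

\begin{proof}
The hypothesis means that $u_j\notin K(u_i,\eta)$ for $i<j$. These cones are closed, so we may choose $M>2/(1-\eta)$ with
\begin{equation}\label{eq:miss}
 B(u_j,1/M)\cap K(u_k,\eta)=\varnothing,\qquad k<j.
\end{equation}
Put $a_j=M^{2j}u_j$ and
\[
 D=\sdw\bigl(\{a_1,\ldots,a_m\}\cup M^{2m+2}\Sigma\bigr).
\]
This set is closed and co-radiant, and $\Sigma_D=\Sigma$. Its radial base consists of $a_1,\ldots,a_m$ and of points of norm $M^{2m+2}$.

Fix $i<j$, and consider the point
\[
 x=(1-M^{-1})a_i+M^{-1}a_j=M^{2j-1}(u_j+w),
 \qquad\|w\|\leq M^{2i-2j+1}\leq1/M.
\]
By \eqref{eq:miss}, $x\notin K(u_k,\eta)$, and hence $x\notin V(a_k,\eta)$, for all $k<j$. Every other point $a\in\Gamma_D$ has norm at least $M^{2j}$. Since
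\[
 \|x\|\leq2M^{2j-1}<(1-\eta)M^{2j},
\]
\eqref{eq:shadow} shows that $x\notin V(a,\eta)$ for these points as well. Thus $x\notin D_\eta$. A convex subset of $D_\eta$ therefore contains at most one of $a_1,\ldots,a_m$.
\end{proof}

We can now determine the worst case for a prescribed direction set.

\begin{theorem}\label{thm:exact}
Let $\Sigma\subset S_X$ be nonempty and closed, and let $0<r<\eta<1$. All suprema below are over the sets $D$ with $\Sigma_D=\Sigma$.
\begin{enumerate}[\upshape(i)]
\item In every real normed space,
\[
 P(\Sigma,2\eta)\leq\sup_D\mco(D,\eta)
 \leq\sup_D m_{\SH}(D,\eta)\leq P(\Sigma,r).
\]
\item In an inner product space,
\begin{equation}\label{eq:exact}
 \sup_D\mco(D,\eta)=\sup_D\mloc(D,\eta)=A(\Sigma,\arcsin\eta).
\end{equation}
If $\Sigma$ is totally bounded, this number also equals $\sup_Dm_{\SH}(D,\eta)$ for all but countably many $\eta$.
\end{enumerate}
\end{theorem}

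\begin{proof}
Proposition~\ref{prop:lower} and Theorem~\ref{thm:greedy} give
\begin{equation}\label{eq:chain}
 P_-(\Sigma,\eta)\leq\sup_D\mco(D,\eta)
 \leq\sup_Dm_{\SH}(D,\eta)\leq P_+(\Sigma,r).
\end{equation}
Assertion (i) follows from Lemma~\ref{lem:entropy}(ii).

For (ii), put $\theta=\arcsin\eta$. By \eqref{eq:chain} and Lemma~\ref{lem:entropy}(iii), identity \eqref{eq:exact} will follow from $\mloc(D,\eta)\leq A(\Sigma,\theta)$. We may assume that the right side is finite. Starting from $R_1=\Sigma$, choose $u_k\in R_k$ with
\[
 \rho_D(u_k)\cos\theta\leq\inf_{R_k}\rho_D,
\]
and let $R_{k+1}$ consist of the directions in $R_k$ whose angle with $u_k$ exceeds $\theta$. The choice is possible because $\cos\theta<1$. After at most $A(\Sigma,\theta)$ selections, no direction remains.

Let $v\in R_k\setminus R_{k+1}$ and $a_k=\rho_D(u_k)u_k$. Then $\langle u_k,v\rangle\geq\cos\theta$, so
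\[
 \|u_k-(\cos\theta)v\|^2\leq1-\cos^2\theta=\eta^2.
\]
Thus $\rho_D(u_k)(\cos\theta)v\in B(a_k,\eta\|a_k\|)$. Since $\rho_D(v)\geq\rho_D(u_k)\cos\theta$, every point of $D$ with direction $v$ lies in $V(a_k,\eta)$. These sets form the required localized cover.

Finally, let $\Sigma$ be totally bounded. The function $t\mapsto A(\Sigma,\arcsin t)$ is finite and monotone, so it is continuous outside a countable set. At a point of continuity $\eta$, let $r\uparrow\eta$ in \eqref{eq:chain}.
\end{proof}

\begin{example}\label{ex:plane}
For $\Sigma=S_X$ in the Euclidean plane, the number in \eqref{eq:exact} is $\lceil2\pi/\arcsin\eta\rceil-1$. In Euclidean $\R^n$, take $\eta$ slightly smaller than $\sqrt3/2$. By compactness, $A(S_X,\arcsin\eta)$ is then the largest number of directions with mutual angles at least $\pi/3$. This is the kissing number, which equals $12$ for $n=3$ and $240$ for $n=8$ \cite{CS}.

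The planar set $D=\{x:x_1>0,\ x_1x_2\geq1\}$ has an open arc as its direction set, so \cite[Theorem~7.1]{GM} does not apply to it. Theorem~\ref{thm:greedy} does, with at most $\lceil\pi/(2\arcsin r)\rceil$ localized pieces.
\end{example}

\begin{remark}\label{rem:penalty}
The procedure accesses $D$ only through \eqref{eq:greedy}. Each step is an approximate norm minimization over the directions not yet removed, and the final answer $R_{m+1}=\varnothing$ certifies the cover.

The resulting set $D^\eta$ is also compatible with exact penalization. Let $g$ be $L$-Lipschitz and $M>L>0$. Since the $\varphi_k$ are continuous and superlinear with $\varphi_k(u_k)=1$, \cite[Theorem~8.1]{GM} shows that every minimizer $x$ of
\[
 \min_{1\leq k\leq m}\bigl(g+M\max\{\lambda_k-\varphi_k,0\}\bigr)
\]
over $X$ minimizes $g$ over $D^\eta$. For convex $g$, this amounts to $m$ unconstrained convex problems. If $\|x\|\leq T$, Lemma~\ref{lem:errors} gives $d\in D$ with $g(d)-\inf_Dg\leq LT\eta/(1-\eta)$. In dimension $n$, a tolerance $\tau>0$ corresponds to $\eta=\tau/(LT+\tau)$, for which \eqref{eq:finite-dim} reads $m\leq2n(3+2LT/\tau)^{n-1}$.
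\end{remark}

\section{Radial regularity}\label{sec:regularity}

The sets of Proposition~\ref{prop:lower} depend on $\eta$ and have profiles of very large range. In this section, we show that neither feature is essential, and we locate the degree of regularity at which fewer convex pieces suffice.

\begin{theorem}\label{thm:holder}
For each $0<\alpha<1$ there is $C_\alpha>0$ with the following property. For every real normed space $X$ and every nonempty closed $\Sigma\subset S_X$, there is $D$ with $\Sigma_D=\Sigma$ such that
\[
 1\leq\rho_D\leq2,\qquad
 |\rho_D(v)-\rho_D(w)|\leq4\|v-w\|^\alpha\quad(v,w\in\Sigma),
\]
and
\begin{equation}\label{eq:holder}
 \mco(D,\eta)\geq N(\Sigma,C_\alpha\eta)\qquad\text{for all }0<\eta<1.
\end{equation}
\end{theorem}

\begin{proof}
Choose $b$ with $b^\alpha\geq2$ and $b^{1-\alpha}\geq3$, and put $t_k=b^{-k}$ for $k\geq1$. By Zorn's lemma, there are sets $Z_1\subset Z_2\subset\cdots\subset\Sigma$ such that $Z_k$ is maximal among the subsets of $\Sigma$ with mutual distances greater than $t_k$. The balls $B(z,t_k)$, $z\in Z_k$, cover $\Sigma$. Define
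\begin{equation}\label{eq:takagi}
 \rho(v)=1+\sum_{k\geq1}t_k^{\alpha-1}\dist(v,Z_k),\qquad v\in\Sigma.
\end{equation}
The series is at most $\sum_kt_k^\alpha\leq1$. If $s=\|v-w\|>0$, its $k$th terms at $v$ and $w$ differ by at most $t_k^{\alpha-1}\min\{s,t_k\}$. The indices with $t_k>s$ contribute at most $\frac32s^\alpha$, and the others at most $2s^\alpha$. This proves the H\"older bound. Since $\rho$ is continuous and $\Sigma$ is closed, $D=\{tv:v\in\Sigma,\ t\geq\rho(v)\}$ is closed and co-radiant, with profile $\rho$.

We next show that
\begin{equation}\label{eq:growth}
 u\in Z_k,\ v\in\Sigma,\ s=\|v-u\|\leq t_k/2
 \quad\Longrightarrow\quad\rho(v)\geq\rho(u)+s.
\end{equation}
Indeed, $\dist(v,Z_k)=s$, and all terms of index at least $k$ vanish at $u$. Hence
\[
 \rho(v)-\rho(u)\geq s\Bigl(t_k^{\alpha-1}-\sum_{j<k}t_j^{\alpha-1}\Bigr)
 \geq\tfrac12t_k^{\alpha-1}s\geq s.
\]

Now let $t_k>16\eta$, and take distinct $u,u'\in Z_k$ with $\rho(u')\leq\rho(u)$. Suppose that the segment joining $\rho(u)u$ and $\rho(u')u'$ lies in $D_\eta$. It then avoids the origin, so its direction varies continuously from $u$ to $u'$. It therefore contains a point $x$ with $\|\hat x-u\|=t_k/4$. Convexity of the norm gives $\|x\|\leq\rho(u)$.

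Choose $v\in\Sigma$ with $x\in V(\rho(v)v,\eta)$. By \eqref{eq:shadow}, $\|v-\hat x\|\leq2\eta$, so $s=\|v-u\|$ satisfies $2\eta<s<t_k/2$. From \eqref{eq:shadow} and \eqref{eq:growth} we obtain
\[
 \|x\|\geq(1-\eta)\rho(v)\geq\rho(v)-2\eta\geq\rho(u)+s-2\eta>\rho(u),
\]
a contradiction. Thus no convex subset of $D_\eta$ contains two of the points $\rho(u)u$, $u\in Z_k$, and $\mco(D,\eta)\geq N(\Sigma,t_k)$.

Put $C_\alpha=32b$. If $t_1>16\eta$, the largest $k$ with $t_k>16\eta$ satisfies $t_k\leq16b\eta$, which proves \eqref{eq:holder}. Otherwise $C_\alpha\eta\geq2$, and the right side of \eqref{eq:holder} equals $1$.
\end{proof}

Together with Theorem~\ref{thm:greedy}, this shows that a nonempty closed $\Sigma\subset S_X$ is totally bounded exactly when every $D$ with $\Sigma_D=\Sigma$ has convex covers of every accuracy. For $\Sigma=S_X$ in dimension $n\geq2$, it yields a single set for which $\mco(D,\eta)$ has exact order $\eta^{-(n-1)}$. The next result shows that the restriction $\alpha<1$ cannot be removed.

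\begin{theorem}\label{thm:lipschitz}
Let $2\leq\dim X=n<+\infty$. If $\Sigma_D=S_X$ and $\rho_D$ is Lipschitz, then $\eta^{n-1}\mco(D,\eta)\to0$ as $\eta\to0$.
\end{theorem}

\begin{proof}
The cogauge $\nu(x)=\|x\|/\rho_D(\hat x)$ is positive, positively homogeneous and locally Lipschitz on $X\setminus\{0\}$, and $D=\{\nu\geq1\}$. By Rademacher's theorem \cite{EG}, it is differentiable almost everywhere. By homogeneity, it is then differentiable at $\mu$-almost every $u\in S_X$, and its derivative $\ell_u$ satisfies $\ell_u(u)=\nu(u)$. Thus $\nu(w)-\ell_u(w)=o(\|w-u\|)$ as $w\to u$.

Fix $L\geq1$. For $0<\eta<1/(4L)$, let $E_\eta$ be the set of differentiability points $u\in S_X$ such that
\[
 |\nu(w)-\ell_u(w)|\leq\tfrac t2\,\nu(w)
 \quad\text{whenever }0<t\leq\eta\text{ and }\|w-u\|\leq2Lt.
\]
As $\eta\downarrow0$, these sets increase and exhaust the differentiability points of $S_X$. Hence $\beta(\eta)=\mu(S_X\setminus\cl E_\eta)\to0$. We take $\eta$ small enough that $E_\eta\neq\varnothing$.

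For $u\in E_\eta$, homogeneity gives $|\nu-\ell_u|\leq\eta\nu/2$ on $K(u,2L\eta)\setminus\{0\}$. The convex set $G_u=\{x\in K(u,2L\eta):\ell_u(x)\geq1-\eta/2\}$ therefore satisfies
\[
 D\cap K(u,2L\eta)\subset G_u\subset\{\nu\geq1-\eta\}=(1-\eta)D\subset D_\eta.
\]
Let $Z$ be a maximal subset of $E_\eta$ with mutual distances greater than $L\eta$. By \eqref{eq:measure}, $\card Z\leq\kappa(2/(L\eta))^{n-1}$. The sets $G_u$, $u\in Z$, cover all points of $D$ whose direction lies outside the closed set
\[
 \Sigma'=\{v\in S_X:\dist(v,E_\eta)\geq L\eta\}.
\]

Suppose that $\Sigma'\neq\varnothing$. Balls of radius $\eta/4$ centred in $\Sigma'$ miss $\cl E_\eta$, so \eqref{eq:measure} gives $P(\Sigma',\eta/2)\leq\kappa\beta(\eta)(4/\eta)^{n-1}$. Theorem~\ref{thm:greedy}, with $r=\eta/2$, covers the closed co-radiant set $\{x\in D:\hat x\in\Sigma'\}$ by at most that many convex subsets of $D_\eta$. In either case,
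\[
 \eta^{n-1}\mco(D,\eta)\leq\kappa(2/L)^{n-1}+4^{n-1}\kappa\beta(\eta).
\]
Let $\eta\to0$ and then $L\to+\infty$.
\end{proof}

\section{Approximation by prescribed families}\label{sec:families}

In this section, we return to an arbitrary fine system. We show that the generators can be selected before the radial profile is known, and that a constant profile is the hardest case up to constants in the accuracy. We then evaluate the result for concrete systems, ending with the axial one.

\begin{definition}\label{def:narrow}
Let $0<\varepsilon<1$. A generator $\varphi$ is \emph{$\varepsilon$-narrow} if $S_X\cap\{\varphi>0\}$ has diameter at most $\varepsilon$. For a fine system $\cG$, let $N_{\cG}(\Sigma,\varepsilon)$ be the least number of $\varepsilon$-narrow generators $\varphi_i\in\cG$ such that
\begin{equation}\label{eq:dictionary}
 \Sigma\subset\bigcup_i\{\varphi_i>1-\varepsilon\}.
\end{equation}
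\end{definition}

\begin{theorem}\label{thm:family}
Let $\cG$ be a fine system, and let $\Sigma\subset S_X$ be nonempty and closed.
\begin{enumerate}[\upshape(i)]
\item If $\Sigma$ is compact, then $N_{\cG}(\Sigma,\varepsilon)<+\infty$ for all $0<\varepsilon<1$.
\item Let $0<\eta<1$ and $\varepsilon=\eta/3$, and fix $\varepsilon$-narrow generators $\varphi_1,\ldots,\varphi_m\in\cG$ satisfying \eqref{eq:dictionary}. Every $D$ with $\Sigma_D\subset\Sigma$ has a $\cG$-approximation of accuracy $\eta$ that uses only these generators, each at most once.
\item For $0<\eta<1/4$,
\[
 N_{\cG}(\Sigma,4\eta)\leq m_{\cG}(\sdw\Sigma,\eta)
 \leq\sup_{\Sigma_D\subset\Sigma}m_{\cG}(D,\eta)
 \leq N_{\cG}(\Sigma,\eta/3).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose for each $u\in\Sigma$ a generator $\varphi_u\in\cG$ with axis $u$ and $\{\varphi_u\geq0\}\subset K(u,\varepsilon/4)$. It is $\varepsilon$-narrow by \eqref{eq:shadow}. The open sets $\{\varphi_u>1-\varepsilon\}$ cover $\Sigma$, and finitely many suffice.

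For (ii), put $W_i=\Sigma_D\cap\{\varphi_i>1-\varepsilon\}$, and discard the indices with $W_i=\varnothing$. Choose $v_i\in W_i$ with $\rho_D(v_i)\leq(1+\varepsilon)\inf_{W_i}\rho_D$, and set
\[
 a_i=\rho_D(v_i)v_i,\qquad
 \lambda_i=\frac{1-\varepsilon}{1+\varepsilon}\,\|a_i\|.
\]
Each $x\in D$ has its direction in some $W_i$, and then $\varphi_i(x)>(1-\varepsilon)\rho_D(\hat x)\geq\lambda_i$. Conversely, let $\varphi_i(x)\geq\lambda_i$. Then $\|x\|\geq\lambda_i$, and narrowness gives $\|\hat x-v_i\|\leq\varepsilon$. Therefore
\[
 \|\lambda_i\hat x-a_i\|\leq\varepsilon\lambda_i+\|a_i\|-\lambda_i
 \leq3\varepsilon\|a_i\|=\eta\|a_i\|,
\]
and $x=(\|x\|/\lambda_i)\lambda_i\hat x\in V(a_i,\eta)$.

In (iii), only the first inequality remains to be proved. The radial base of $\sdw\Sigma$ is $\Sigma$. Consider a $\cG$-approximation of this set, with pieces $\{\varphi_i\geq\lambda_i\}\subset V(a_i,\eta)$, $a_i\in\Sigma$. Every unit vector at which $\varphi_i$ is positive has a positive multiple in the $i$th piece, so it lies within $2\eta$ of $a_i$. Thus $\varphi_i$ is $4\eta$-narrow. If $u_i$ is its axis, then $\lambda_iu_i\in V(a_i,\eta)$, so $\lambda_i\geq1-\eta$. Hence $\Sigma\subset\bigcup_i\{\varphi_i>1-4\eta\}$.
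\end{proof}

\begin{remark}
Taking $\Sigma=\cl\Sigma_D$ extends the approximation theorem of \cite{GM}, for every directionally fine family, to relatively compact direction sets. The bound on the number of pieces does not depend on $\rho_D$. Unlike in that theorem and in Theorem~\ref{thm:greedy}, the point $a_i$ need not lie on the axis of $\varphi_i$. Lemma~\ref{lem:errors} does not use this alignment.
\end{remark}

\begin{example}\label{ex:systems}
The generator $\psi_{z,\varepsilon/5,\varepsilon/4}$ is $\varepsilon$-narrow by \eqref{eq:shadow}, and it is at least $1-\varepsilon/5$ on $B(z,\varepsilon/5)$ by \eqref{eq:sandwich}. Hence one list of at most $N(\Sigma,\eta/15)$ shadow generators serves all sets $D$ with $\Sigma_D\subset\Sigma$ at accuracy $\eta$.

In an inner product space of dimension at least two, consider instead the fine system $\cG$ of normlinear functions
\[
 \chi_{u,t}(x)=\|x\|-2t^{-2}\bigl(\|x\|-\langle u,x\rangle\bigr),
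 \qquad u\in S_X,\ 0<t<1.
\]
On $S_X$ one has $\chi_{u,t}(v)=1-\|v-u\|^2/t^2$. This generator is $\varepsilon$-narrow if $t\leq\varepsilon/2$, and only if $t\leq\varepsilon$. It exceeds $1-\varepsilon$ at $v\in S_X$ exactly when $\|v-u\|<t\sqrt\varepsilon$. Consequently,
\[
 N(\Sigma,\varepsilon^{3/2})\leq N_{\cG}(\Sigma,\varepsilon)
 \leq N(\Sigma,\varepsilon^{3/2}/3).
\]
\end{example}

For canonical generators, the pieces are the translated cones \eqref{eq:translate}. A narrow cone whose vertex is close to the unit sphere meets that sphere in a very small set.

\begin{lemma}\label{lem:tip}
Let $0<\varepsilon\leq1/2$, $u\in S_X$ and $\lambda\geq1-\varepsilon$. If $C$ is a cone with $C\cap S_X\subset B(u,\varepsilon)$, then $S_X\cap(\lambda u+C)\subset B(u,4\varepsilon^2)$.
\end{lemma}

\begin{proof}
Let $v=\lambda u+c\in S_X$, with $c\in C$, and put $t=\|c\|$. Then $\|v-(\lambda+t)u\|\leq\varepsilon t$, so $|1-\lambda-t|\leq\varepsilon t$. It follows that $(1-\varepsilon)t\leq1-\lambda\leq\varepsilon$, whence $t\leq2\varepsilon$. Finally, $\|v-u\|\leq2\varepsilon t\leq4\varepsilon^2$.
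\end{proof}

The resulting loss affects every family with canonical generators, even if the pieces are not required to be localized.

\begin{proposition}\label{prop:wide}
Let $2\leq\dim X=n<+\infty$. There is $c=c(X)>0$ such that, for every $0<\eta\leq1/12$, some $D$ with compact direction set and constant profile has the following property. Every $\eta$-cover of $D$ by sets $\lambda_iu_i+C_i$, with $\lambda_i>0$, $u_i\in S_X$ and $C_i$ convex cones containing $0$, has at least $c\,\eta^{-2(n-1)}$ pieces.
\end{proposition}

\begin{proof}
Let $Z$ be a maximal subset of $S_X$ with mutual distances greater than $7\eta$. Put $\Sigma=S_X\cap\bigcup_{z\in Z}B(z,\eta)$ and $D=\sdw\Sigma$. By \eqref{eq:measure}, $\card Z\geq\kappa^{-1}(7\eta)^{1-n}$, and hence $\mu(\Sigma)\geq\kappa^{-2}7^{1-n}$.

By \eqref{eq:shadow}, the directions of $D_\eta$ lie in the finitely many disjoint closed balls $B(z,3\eta)$. The direction set of a piece $\lambda u+C$ is connected, so it lies in one of these balls. That ball contains $u$. It also contains each $w\in C\cap S_X$, since the direction of $\lambda u+tw$ tends to $w$ as $t\to+\infty$. Thus $C\cap S_X\subset B(u,6\eta)$. Moreover, $\lambda u\in D_\eta$ gives $\lambda\geq1-\eta$.

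Lemma~\ref{lem:tip}, with $\varepsilon=6\eta$, and \eqref{eq:measure} show that each piece meets $S_X$ inside a set of measure at most $\kappa(144\eta^2)^{n-1}$. Since the pieces cover $\Sigma$, the assertion follows.
\end{proof}

We conclude with matching bounds for the axial system in every normed space.

\begin{corollary}\label{cor:axial}
Let $\Sigma\subset S_X$ be nonempty and closed, and let $0<\eta\leq1/8$. Then
\[
 N(\Sigma,64\eta^2)\leq\sup_{\Sigma_D\subset\Sigma}m_{\cG_{\AX}}(D,\eta)
 \leq N(\Sigma,\eta^2/90).
\]
The lower bound holds for every fine system of canonical generators.
\end{corollary}

\begin{proof}
Let $\varphi$ be an $\varepsilon$-narrow canonical generator with axis $u$ and cone $C$, where $\varepsilon\leq1/2$. For $w\in C\cap S_X$ and $t>0$, one has $\varphi(w+tu)>0$. Letting $t\to0$ gives $\|w-u\|\leq\varepsilon$. By \eqref{eq:translate} and Lemma~\ref{lem:tip}, $S_X\cap\{\varphi>1-\varepsilon\}\subset B(u,4\varepsilon^2)$. Hence $N_{\cG}(\Sigma,\varepsilon)\geq N(\Sigma,4\varepsilon^2)$ for every fine system of canonical generators. Theorem~\ref{thm:family}(iii), with $\varepsilon=4\eta$, gives the lower bound.

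For the upper bound, let $z\in S_X$ and choose a norming functional $f$ at $z$. The generator $\varphi=\varphi_{z,f,\varepsilon/4}$ is $\varepsilon$-narrow by \eqref{eq:shadow}. If $\|v-z\|\leq t=\varepsilon^2/10$, then $f(v)\geq1-t$ and $\|v-f(v)z\|\leq2t$. By \eqref{eq:axial},
\[
 \varphi(v)\geq1-t-8t/\varepsilon>1-\varepsilon.
\]
Thus $N_{\cG_{\AX}}(\Sigma,\varepsilon)\leq N(\Sigma,\varepsilon^2/10)$. Apply Theorem~\ref{thm:family}(iii) with $\varepsilon=\eta/3$.
\end{proof}

In Euclidean $\R^n$, $n\geq2$, the shadow, normlinear and axial systems all describe circular cones. Their worst-case numbers of localized pieces nevertheless have the three different orders $\eta^{-(n-1)}$, $\eta^{-3(n-1)/2}$ and $\eta^{-2(n-1)}$.

\section{Relation to Earlier Work and Discussion}\label{sec:comparison}

The closest results are \cite[Theorems~7.1 and~7.2]{GM}, which build on the approximation of locally compact cones in \cite{GMcones}. We take from those papers the notions of directional fineness and adapted generator, the neighbourhoods $D_\eta$, the canonical and axial generators, the argument of Lemma~\ref{lem:errors}, and the penalization theorem used in Remark~\ref{rem:penalty}. The localization step in Theorem~\ref{thm:family}(ii) follows the computation in \cite[Theorem~4.1]{GM}. The same authors study radial profiles and inner approximating sequences in \cite{GMregular}, for the purpose of separation. The present paper adds a selection procedure, the necessary and sufficient hypothesis for localized approximation, and upper and lower bounds on the number of pieces.

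Concave cogauges of convex co-radiant sets are the subject of \cite{Z08}, and the normlinear functions of Example~\ref{ex:systems} are those of \cite{Z22}. Up to normalization, a shadow generator is the classical Pasch--Hausdorff Lipschitz envelope of the cogauge of $V(u,r)$, the latter being taken as $-\infty$ outside $K(u,r)$. It is adapted in the sense of \cite[Definition~3.2]{GM}, but it is not the canonical choice prescribed there. Proposition~\ref{prop:wide} shows that the canonical choice must be abandoned to reach the optimal order.

The selection principles have well-known precedents. Choosing a nearly extremal element and deleting its neighbours is the method of the Vitali covering lemma \cite{EG}, and an angular version is used to prune neighbour graphs of finite point sets \cite{FWC}. Keeping a nearest point in each cone of a fixed list, as in Theorem~\ref{thm:family}(ii), is the idea of Yao graphs \cite{Yao}. Keeping one representative in each cell underlies approximate Pareto sets \cite{PY} and their one-exact variant \cite{HBRTV}. Our setting requires in addition that whole convex pieces stay inside $D_\eta$.

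Bounding a convex cover from below by points whose connecting segments leave the ambient set is the standard invisibility argument; see \cite{MV}, and the midpoint lemma of \cite{LVZ}. Proposition~\ref{prop:lower} arranges the thresholds so that, in inner product spaces, this argument matches the greedy bound exactly. The series \eqref{eq:takagi} is a Takagi--van der Waerden function on a metric space, of the kind studied by Maslyuchenko and W\'ojcicki \cite{MW}.

\section{Conclusions}\label{sec:conclusion}

The worst-case size of a relative outer approximation by convex pieces is a packing number of the direction set. A greedy selection of shadow generators attains it within a factor arbitrarily close to two in the scale, and in inner product spaces the worst case is exactly the size of a spherical code. No regularity of the radial profile is needed, and H\"older regularity does not reduce the order. For a prescribed family, the count reduces to the case of a constant profile and depends on the generators as well as on the cones.

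For general norms, we have not determined the exact position of the worst case between the two ordered packing numbers in \eqref{eq:chain}. Our bounds count pieces and approximate norm minimizations, and do not address the cost of each minimization. Constructing a nearly smallest convex cover of an individual set, without localization, is a separate question.

\begin{thebibliography}{99}

\bibitem{GJN}
C. Guti\'errez, B. Jim\'enez, V. Novo,
A unified approach and optimality conditions for approximate solutions of vector optimization problems,
SIAM J. Optim. 17 (2006), 688--710.

\bibitem{Z07}
A. Zaffaroni,
Superlinear separation for radiant and coradiant sets,
Optimization 56 (2007), 267--285.

\bibitem{Z08}
A. Zaffaroni,
Convex coradiant sets with a continuous concave cogauge,
J. Convex Anal. 15 (2008), 325--343.

\bibitem{Z22}
A. Zaffaroni,
Separation, convexity and polarity in the space of normlinear functions,
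Optimization 71 (2022), 1213--1248.

\bibitem{GMcones}
F. Garc\'ia-Casta\~no, M. \'A. Melguizo-Padial,
Directionally fine families of cones: construction principles, approximation, and separation,
arXiv:2609.15337 (2026).

\bibitem{GM}
F. Garc\'ia-Casta\~no, M. \'A. Melguizo-Padial,
Directional fineness for radiant and co-radiant sets: separation and quantitative approximation,
arXiv:2610.25141 (2026).

\bibitem{CS}
J. H. Conway, N. J. A. Sloane,
Sphere Packings, Lattices and Groups, 3rd ed.,
Springer, New York, 1999.

\bibitem{EG}
L. C. Evans, R. F. Gariepy,
Measure Theory and Fine Properties of Functions,
CRC Press, Boca Raton, 1992.

\bibitem{GMregular}
F. Garc\'ia-Casta\~no, M. \'A. Melguizo-Padial,
Separation of regular co-radiant sets via inner approximating sequences, radial profile functions and applications to optimization,
arXiv:2607.10727 (2026).

\bibitem{FWC}
C. Fu, C. Wang, D. Cai,
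High dimensional similarity search with satellite system graph: efficiency, scalability, and unindexed query compatibility,
IEEE Trans. Pattern Anal. Mach. Intell. 44 (2022), 4139--4150.

\bibitem{Yao}
A. C. Yao,
On constructing minimum spanning trees in $k$-dimensional spaces and related problems,
SIAM J. Comput. 11 (1982), 721--736.

\bibitem{PY}
C. H. Papadimitriou, M. Yannakakis,
On the approximability of trade-offs and optimal access of Web sources,
Proc. 41st IEEE Symposium on Foundations of Computer Science (2000), 86--92.

\bibitem{HBRTV}
A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten,
One-exact approximate Pareto sets,
J. Global Optim. 80 (2021), 87--115.

\bibitem{MV}
J. Matou\v{s}ek, P. Valtr,
On visibility and covering by convex sets,
Israel J. Math. 113 (1999), 341--379.

\bibitem{LVZ}
M. Lubin, J. P. Vielma, I. Zadik,
Mixed-integer convex representability,
Math. Oper. Res. 47 (2022), 720--749.

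\bibitem{MW}
O. Maslyuchenko, Z. W\'ojcicki,
Takagi--van der Waerden functions in metric spaces and its Lipschitz derivatives,
arXiv:2406.05684 (2024).

\end{thebibliography}
\end{document}
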